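# Supervised Training without Parallel Data: Efficient Unsupervised Translation of Random Autoregressive Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing theory of unsupervised translation with a prior shows that few source sentences suffice, but it finds the translator by exhaustive search. We give an efficient reduction from unsupervised translation to supervised learning. It applies to random autoregressive languages over a fixed vocabulary, in which the next-word distributions of the translated language and of the prior are drawn jointly, independently at each prefix, from known laws. We assume that no word is too improbable, and that the prior carries a constant amount of information, however small, about which word comes next and about how predictable it is. We also assume that the first logarithmically many words of a sentence are translated in order. The ground truth is otherwise arbitrary.

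Under these assumptions, any supervised learner that trains from left to right using $J$ statistical queries of tolerance $\xi$ can be run with no parallel data, on $\tilde O(J/\xi^2)$ source sentences. The overhead over the textbook supervised implementation is polylogarithmic. As one consequence, log-linear translators with an inverse-polynomial margin can be learned in this setting in polynomial time.

We also prove two limits. If one-way functions exist, the reduction is impossible for a random sub-tree language with constant arities. If learning parity with noise is hard, it cannot be extended from statistical queries to all efficient supervised learners.

## 1 Introduction

There are no parallel texts for whale communication, so a translator would have to be learned from recordings and from a prior over plausible translations. Anonymous [2022] and Goldwasser et al. [2023] showed that, in several random models of language, this takes about as many sentences as supervised translation. Their algorithms try every translator in the family, and both papers leave efficiency open. The question matters because unsupervised systems lag far behind supervised ones in practice [Kim et al., 2020, Marchisio et al., 2020], and Anonymous [2022] points to computation as a possible cause.

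Many families of translators are hard to learn even with supervision, so the natural goal is a *reduction*: given a procedure that trains a translator from parallel data, run that same procedure without the data. We give such a reduction for random autoregressive languages that satisfy three conditions.

- *Smoothness:* every word has some chance of following every prefix.
- *Informative words:* the prior says something about which word comes next.
- *Informative predictability:* the prior says something about how predictable that word is.

The information may be arbitrarily weak, as long as it is constant. The only assumption on the ground truth is that the opening of each sentence, of logarithmic length, is translated in order. After the opening, translation may reorder words, use unbounded context, or be lossy.

Our algorithm, REMORA, answers the statistical queries of any learner that trains from left to right. With high probability, the run is one that could have occurred with supervision, so the learner's guarantees carry over. To our knowledge, this is the first efficient algorithm in this framework that is not tied to a particular family of translators.

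The reduction combines two observations. First, the prior's next-word probabilities yield a bounded, unbiased estimate of whether an *entire* guessed prefix is correct, and the bound does not grow with the length of the prefix. Second, this estimate is useful once the opening of the sentence is known, and openings can be recognized from the predictability of their continuations, which is unaffected by renaming words.

The conditions hold for arbitrarily small random perturbations of any smooth language model. They also hold for smoothed random sub-tree languages whose arities fluctuate together. For constant arities, as in the model of Anonymous [2022], the third condition fails, and we give an instance in which the reduction is impossible if one-way functions exist.

**On the assumptions.** The vocabulary size is a constant, and our other constants are very large. The algorithm knows the laws from which the language is drawn, though not the outcome. Our benchmark is the textbook implementation of the given learner, which may use more data than the best supervised method. Related work is discussed in Appendix A.

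## 2 A framework for efficient unsupervised translation

Target sentences are strings $y\in\mathcal W^n$ over a vocabulary of size $W\ge2$. We write $u\sqsubseteq y$ if $u$ is a prefix of $y$. Norms are Euclidean, and $\log$ has base 2.

**Languages.** A *random autoregressive language* is specified by a law $\Lambda_u$ on pairs of distributions over $\mathcal W$, for each prefix $u\in\mathcal W^{<n}$. The laws may depend on $u$ in any way. We draw $(p_u,q_u)\sim\Lambda_u$ independently for all $u$, and define the translated language $\tau$ and the prior $\rho$ by
$$\tau(y)=\prod_{t=1}^n p_{y_{<t}}(y_t),\qquad \rho(y)=\prod_{t=1}^n q_{y_{<t}}(y_t).$$
An algorithm may request $q_u$ for any $u$, as it would from a language model. It knows the laws: an expectation under $\Lambda_u$, conditioned on $q_u$ or not, costs one operation. It has no access to $p_u$.

**Ground truth.** An unknown *encoder* maps $y$ to a source sentence $x\in\mathcal X$, possibly at random. The encoder is fixed before the language is drawn. For a lossless ground-truth translator, it is simply the inverse map. The source language $\mu$ is the law of $x$ when $y\sim\tau$. The error of a translator $h$ is $\Pr[h(x)\ne y]$.

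The encoder is *in order up to $L\le n$* if $x$ always begins with $\pi(y_{\le L})$, where $\pi$ is a bijection of $\mathcal W^{\le L}$ that preserves lengths and the prefix relation. Thus each of the first $L$ words is renamed by a permutation that may depend arbitrarily on the words before it.

**Supervision.** A *prefix query* $\omega$ maps each $x$ to a list of weights $\omega(x,z)$ on strings $z\in\mathcal W^{\le n}$, with $\sum_z|\omega(x,z)|\le1$. Its value is
$$V(\omega)=\mathop{\mathbb E}_{(x,y)}\Big[\sum_z\omega(x,z)\,\mathbf 1[z\sqsubseteq y]\Big].$$
For example, the accuracy of a translator is the value of a prefix query. With parallel data, the textbook way to answer $J$ adaptive queries to within $\xi$, with failure probability $\delta$, is to average each over a fresh batch. This takes $\Theta(J\xi^{-2}\log(J/\delta))$ sentence pairs.

A *left-to-right learner* outputs functions $h_1,\dots,h_n\colon\mathcal X\to\mathcal W$ in turn, and its translator is $h=(h_1,\dots,h_n)$. Let $E_t$ be the event that $h_j(x)=y_j$ for all $j<t$. While working on $h_t$, the learner asks statistical queries $\varphi\colon\mathcal X\times\mathcal W\to[-1,1]$ [Kearns, 1998]. An answer is *valid with tolerance $\xi$* if it is within $\xi$ of $\mathbb E[\varphi(x,y_t)\mid E_t]$. If $\Pr[E_t]<1/2$, the learner has already failed and we call every answer valid.

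On $E_t$ the true prefix $y_{<t}$ is a known function of $x$. Suppose that each map $(x,y_{<t})\mapsto y_t$ can be learned by statistical queries under every distribution. Learning each one to error $\epsilon/n$, for $\epsilon\le1/2$, gives a left-to-right learner with error $\epsilon$. Gradient descent on the loss for word $t$, with bounded gradients known to within a tolerance, also fits the definition.

## 3 Sufficient conditions for efficient translatability

Let $\kappa_u=\|p_u\|^2$. This is the probability that two independent continuations of $u$ begin with the same word, so it measures predictability. The following conditions are required at every prefix $u$, for some constant $\gamma>0$.

**Condition 3.1** (Smoothness). *Almost surely, $p_u(w)\ge\gamma$ for every word $w$.*

**Condition 3.2** (Informative words). *For every unit vector $c\in\mathbb R^{\mathcal W}$ whose entries sum to zero,*
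$$\operatorname{Var}\big(\mathbb E[\langle c,p_u\rangle\mid q_u]\big)\ge\gamma.$$

**Condition 3.3** (Informative predictability). $\operatorname{Var}\big(\mathbb E[\kappa_u\mid q_u]\big)\ge\gamma$.

The first condition forces $W\le1/\gamma$. None of the three mentions a family of translators.

**Theorem 3.4.** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $J\ge1$, let $\xi,\delta\in(0,1/2]$, and put $\lambda=\log(J/(\xi\delta))$. Suppose Conditions 3.1–3.3 hold and the encoder is in order up to some $L\ge C\lambda$. Let $\mathcal A$ be any algorithm, fixed before the language is drawn, that makes at most $J$ adaptive prefix queries.*

*Given the prior and at most*
$$m=C\,\frac{J}{\xi^2}\,\lambda^{C}$$
*iid samples from $\mu$,* REMORA *answers every query of $\mathcal A$ to within $\xi$, with probability at least $1-\delta$ over the language and the samples. It uses $O(mT_0)$ operations, where $T_0\ge n$ bounds the time to evaluate one query on one sentence.*

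The proof is in Appendix B. The following consequences are proved in Appendix C, with a larger $C$.

**Corollary 3.5.** *Under the same assumptions on the language and encoder, any left-to-right learner that is fixed in advance and makes $J$ queries of tolerance $\xi$ can be run on $CJ\xi^{-2}\lambda^C$ source sentences. With probability at least $1-\delta$, all the answers it receives are valid, so it attains any error that it guarantees with supervision. If the learner, its queries and its outputs run in polynomial time, and $1/\xi$ is polynomial, the whole procedure runs in polynomial time.*

Call the ground truth *log-linear with margin $\Gamma$* if there are known polynomial-time features $\Psi(x,u,w)\in\mathbb R^d$ of norm at most 1, and unknown unit vectors $\theta_1,\dots,\theta_n$, such that always
$$\langle\theta_t,\ \Psi(x,y_{<t},y_t)-\Psi(x,y_{<t},w)\rangle\ge\Gamma\qquad\text{for all }t\text{ and all }w\ne y_t.$$
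This includes word-for-word translators. It also includes those in which each word is an arbitrary function of a window of $O(\log n)$ source words and preceding target words.

**Corollary 3.6.** *Suppose Conditions 3.1–3.3 hold and $\epsilon,\delta,\Gamma\in(0,1/2]$. A ground truth that is log-linear with margin $\Gamma$, and in order up to $C\log(nd/(\Gamma\epsilon\delta))$, can be learned to error $\epsilon$ without parallel data, with probability $1-\delta$, in time $\mathrm{poly}(n,d,1/\Gamma,1/\epsilon,\log(1/\delta))$.*

For comparison, Anonymous [2022] searches through a family $\Theta$ and, in the sub-tree model, needs sentences of length about $\log\log|\Theta|$. Here the number of queries plays the role of $\log|\Theta|$, and there is no search over translators.

## 4 Regular and irregular languages

We describe two families of languages that meet the conditions.

**Sub-tree languages.** Fix $\eta\in[0,1)$ and a law on arities $(a,b)$ with $1\le a\le b<W$. At each prefix $u$, draw $(a,b)$, a uniform $b$-set $B_u\subseteq\mathcal W$, and a uniform $a$-subset $A_u\subseteq B_u$. Writing $\mathcal U$ for a uniform distribution, set
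$$p_u=(1-\eta)\,\mathcal U(A_u)+\eta\,\mathcal U(\mathcal W),\qquad q_u=(1-\eta)\,\mathcal U(B_u)+\eta\,\mathcal U(\mathcal W).$$
Constant arities and $\eta=0$ give the random sub-tree model of Anonymous [2022].

**Perturbed language models.** Let $\nu$ be any known language model whose next-word distributions $\nu_u$ have entries at least $\gamma_0>0$. Fix a size $\sigma\in(0,1)$ and an agreement $\alpha\in(0,1]$. Let $\nu_u^w=(1-\sigma)\nu_u+\sigma\mathbf e_w$, where $\mathbf e_w$ is the point mass at $w$, and let $\nu_u^\bot=\nu_u$. At each prefix, draw $j$ uniformly from $\mathcal W\cup\{\bot\}$. Let $j'=j$ with probability $\alpha$, and otherwise draw $j'$ afresh. Set $p_u=\nu_u^j$ and $q_u=\nu_u^{j'}$.

**Proposition 4.1.** *Conditions 3.1–3.3 hold, with $\gamma$ independent of $n$, for every perturbed language model. They also hold for every sub-tree language in which $\eta>0$ and $\mathbb E[1/a\mid b]$ is not constant.*

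The ratio $b/a$, which measures the domain gap, is not restricted. The fluctuation of the arities, however, cannot be dropped. In the next two theorems, an unsupervised algorithm receives source sentences and the prior, and outputs its translator as a circuit.

**Theorem 4.2.** *Assume one-way functions exist. Let $W\equiv3\pmod4$ be prime, and take a sub-tree language with constant arities $(2,b)$ and rational $\eta\in[0,1/2]$. There is a distribution over lossless ground truths, each in order up to $n$ and described by $\mathrm{poly}(n)$ bits, such that:*

1. *a polynomial-time left-to-right learner with inverse-polynomial tolerance has error at most $1/n$, with probability $1-o(1)$;*
2. *every polynomial-time unsupervised algorithm has expected error $1-o(1)$.*

For $\eta>0$ this language violates only Condition 3.3. For $\eta=0$ and $b\le W/4$, the sample bound of Anonymous [2022] applies to it, so the obstacle is purely computational. The theorem includes the case $b=2$ of a perfect prior.

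Some restriction on the supervised learner is needed as well.

**Theorem 4.3.** *Assume that decisional learning parity with noise (LPN) is hard at noise rate $1/4$. There is a language that satisfies Conditions 3.1–3.3 and has $\rho=\tau$, together with a family of ground truths that are in order up to $n$, with the following property. The family is learnable in polynomial time from parallel examples, but no polynomial-time unsupervised algorithm has expected error at most $1/10$ on all its members for all large $n$.*

Proposition 4.1 is proved in Appendix D, and the two theorems in Appendix E. We leave open the cases of unknown laws, growing vocabularies, and openings that are not in order.

## A Related work

**Translation with a prior.** The framework and the sub-tree model are due to Anonymous [2022]. Goldwasser et al. [2023] add models based on knowledge graphs and on "common nonsense". Our perturbed language models follow their idea of treating common ground as shared randomness. Their guarantees cover arbitrary finite families of lossless translators, with no condition on word order, and give no efficient algorithm.

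**Training against a language model.** Decipherment [Ravi and Knight, 2011] and output-distribution matching [Liu et al., 2017] train predictors from a language model by heuristic optimization. Wang et al. [2023] and Yang et al. [2026] give conditions under which matching distributions identifies a speech recognizer that acts symbol by symbol. Paradise et al. [2025] evaluate translators without references by testing the coherence of their output.

**Weak supervision.** Inverting a known noise process to obtain unbiased estimates is standard [Kearns, 1998, Cid-Sueiro, 2012, Natarajan et al., 2013, Ishida et al., 2019], and the vector $\chi_u$ below is an instance. Our additional difficulty is that the weak label for a word is stored at the true prefix, which is unknown. Steinhardt and Liang [2016] estimate risks and gradients without labels, given three conditionally independent views and a seed model. Training one position at a time is the forward training of Ross and Bagnell [2010]. We control adaptivity by counting transcripts, as in Dwork et al. [2015].

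**Tree matching.** Recognizing a node by its unlabeled subtree, and boosting a test by asking for two disjoint matches, come from graph alignment [Ganassali and Massoulié, 2020]. For correlated Galton–Watson trees, detection requires the correlation to exceed a threshold [Ganassali et al., 2022]. Smoothness gives our two trees the same skeleton, and so any constant correlation suffices.

## B Conditions 3.1–3.3 imply efficient simulation

### B.1 A two-word example

Suppose there are two words and $q_u=p_u$. Each prefix is equally likely to be neutral, to favor the first word three to one, or to favor the second three to one. Score a guessed word $+3/2$ if the prior favors it after the guessed prefix, $-3/2$ if the prior disfavors it, and $0$ otherwise.

Averaged over the language, the score is $1/2$ while the guess is correct and $-1/2$ at the first mistake. After that it is $0$, because the guess has left the true path. Now keep a running total that is initially 1, and at each word halve it and add the new score. Its mean is 1 before the first mistake and 0 from then on. Its size never exceeds 3.

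We have only one language, so we need some way to average over its randomness. Sentences with different openings pass through independent parts of the tree. If we can translate the openings, then averaging over sentences does the job.

### B.2 The algorithm

Define
$$\bar p_u=\mathbb E\,p_u,\qquad \Delta_u=\mathbb E[p_u\mid q_u]-\bar p_u,\qquad \Sigma_u=\mathbb E[\Delta_u\Delta_u^\top],$$
$$\bar\kappa_u=\mathbb E\,\kappa_u,\qquad \psi_u=\mathbb E[\kappa_u\mid q_u]-\bar\kappa_u.$$
All of these can be computed from the prior. We use the parameters
$$K=2/\gamma^2,\qquad M=\big\lceil144K^2\xi^{-2}\big(J\ln(5/\xi)+\ln(8/\delta)\big)\big\rceil,\qquad D=\lceil\gamma^{-1}\ln M\rceil,$$
$$r=\lceil72W^8\gamma^{-4}\rceil,\qquad k=\lceil\log\log(4W^{2D+1}/\delta)\rceil,\qquad \ell=r+2k,$$
$$\beta=\gamma W^{-r}/100,\qquad \mu_0=\gamma^{\ell+1}/(2M),$$
$$m_1=\lceil3\beta^{-2}\mu_0^{-1}\ln(8W^{D+\ell+1}/\delta)\rceil,\qquad m_2=\lceil18K^2\xi^{-2}\ln(8J/\delta)\rceil.$$
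Here $D=O(\lambda)$ and $\ell=O(\log\lambda)$, with constants depending only on $\gamma$. We take $C$ large enough that $D+\ell\le L$.

**Scores.** Let
$$\chi_u=\big(\operatorname{diag}(\bar p_u)-\bar p_u\bar p_u^\top\big)\,\Sigma_u^+\,\Delta_u,$$
where $+$ denotes the pseudoinverse. For target strings $o$ and $z$, set $R(o,z)=\mathbf 1[z\sqsubseteq o]$ if $o$ is not a proper prefix of $z$. The remaining values are defined by
$$R(o,uw)=\chi_u(w)+\bar p_u(w)\,R(o,u)\qquad(o\sqsubseteq u).\tag{1}$$

**Comparing prefixes.** For target prefixes $u,v$ of equal length, let
$$X_j(u,v)=W^{-j/2}\sum_{s\in\mathcal W^j}(\kappa_{us}-\bar\kappa_{vs}),\qquad Y_j(v)=W^{-j/2}\sum_{s\in\mathcal W^j}\psi_{vs},$$
$$T(u,v)=\frac1r\sum_{j=0}^{r-1}\operatorname{clip}\big(X_j(u,v)\big)\,Y_j(v),$$
where $\operatorname{clip}$ truncates to $[-1/\gamma,1/\gamma]$.

The source next-word distribution at $\pi(u)$ is a permutation of $p_u$, and $\pi$ maps the descendants of $u$ onto those of $\pi(u)$. Hence $\sum_s\kappa_{us}$ can be read off from the source language below $\pi(u)$, without knowing $\pi$. We write $\hat T$ for the value of $T$ computed from empirical source frequencies.

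Given a *base relation* $\sim_0$ on prefixes of equal length, say that $u\sim_{i+1}v$ if $u$ has distinct grandchildren $u_1,u_2$ and $v$ has distinct grandchildren $v_1,v_2$ such that $u_1\sim_iv_1$ and $u_2\sim_iv_2$. Enlarging $\sim_0$ can only enlarge $\sim_k$. We use three base relations: the *strict* one, $T\ge\gamma/3$; the *empirical* one, $\hat T\ge\gamma/4$; and the *lenient* one, $T\ge\gamma/6$.

**Algorithm B.1** (REMORA).

1. Draw $m_1$ *pilot* sentences. Call a source prefix *frequent* if it has length less than $D$ and empirical frequency at least $1/M$. An *opening* is a child of a frequent prefix that is not itself frequent. Every source sentence begins with exactly one opening.
2. Translate the empty prefix as itself. Working down from the root, suppose a frequent prefix has been translated as $v$. Translate each of its children $\pi(u')$ as the unique child $v'$ of $v$ with $u'\sim_kv'$ under the empirical relation. Abort if there is no unique such child or an estimate is undefined.
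3. To answer a query $\omega$, draw $m_2$ fresh sentences $x$ and average $\sum_z\omega(x,z)R(o(x),z)$, where $o(x)$ is the translation of the opening of $x$. Truncate the result to $[-1,1]$ and round it to the nearest multiple of $\xi/2$.

### B.3 Analysis

We prove Theorem 3.4 from four lemmas. The first makes the example precise.

**Lemma B.2** (Scores are bounded and unbiased). *Fix $o$. Draw the pairs $(p_u,q_u)$ for all $u\sqsupseteq o$, and then draw $y\sim\tau(\cdot\mid o)$. For every $z$,*
$$|R(o,z)|\le K\qquad\text{and}\qquad\mathbb E[R(o,z)\mid y]=\mathbf 1[z\sqsubseteq y].$$

*Proof.* Write $S_u=\operatorname{diag}(\bar p_u)-\bar p_u\bar p_u^\top$, and let $\Pi$ be the projection onto vectors with sum zero. The entries of $\Delta_u$ sum to zero, so Condition 3.2 gives $\Sigma_u^+\Sigma_u=\Pi$ and $\|\Sigma_u^+\|\le1/\gamma$. Since $\|S_u\|\le1$ and $\|\Delta_u\|\le2$, we have $|\chi_u(w)|\le2/\gamma$. Also $\bar p_u(w)\le1-\gamma$. The bound follows by induction from (1), because $2/\gamma+(1-\gamma)K=K$.

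The probability of $y$ is a product with one factor for each prefix on its path. Conditioning on $y$ therefore leaves the law at $u$ unchanged if $u\not\sqsubseteq y$, and then $\mathbb E[\chi_u\mid y]=0$. If $uw'\sqsubseteq y$, conditioning reweights $\Lambda_u$ by $p_u(w')/\bar p_u(w')$. We have $\mathbb E[\Delta_u\,p_u(w')]=\Sigma_u\mathbf e_{w'}$ and $S_u\Pi=S_u$, so in this case
$$\mathbb E[\chi_u\mid y]=\frac{S_u\Sigma_u^+\Sigma_u\mathbf e_{w'}}{\bar p_u(w')}=\frac{S_u\mathbf e_{w'}}{\bar p_u(w')}=\mathbf e_{w'}-\bar p_u.$$
In both cases,
$$\mathbb E[\chi_u(w)\mid y]=\mathbf 1[uw\sqsubseteq y]-\bar p_u(w)\,\mathbf 1[u\sqsubseteq y].\tag{2}$$
If $o$ is not a proper prefix of $z$, then $z\sqsubseteq y$ exactly when $z\sqsubseteq o$, so the claim holds. The other cases follow by induction from (1) and (2). ∎

**Lemma B.3** (Prefixes are recognizable). *With probability at least $1-\delta/4$ over the language, the following holds for all $u,v$ of equal length at most $D$. If $u=v$, then $u\sim_kv$ under the strict relation. If $u\ne v$, then $u\not\sim_kv$ under the lenient relation.*

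*Proof.* The $r$ summands of $T(u,v)$ involve prefixes of different lengths, so they are independent. Each has second moment at most $\gamma^{-2}$, since $\mathbb EY_j^2\le1$. By Chebyshev's inequality,
$$\Pr\big[|T-\mathbb ET|\ge\gamma/6\big]\le\frac{36}{\gamma^4r}\le\frac1{2W^8}.\tag{3}$$

If $u\ne v$, then $X_j$ and $Y_j$ depend on disjoint subtrees and $\mathbb EY_j=0$. So $\mathbb ET=0$.

If $u=v$, then $\mathbb E[X_jY_j]=W^{-j}\sum_s\mathbb E\psi_{us}^2\ge\gamma$ by Condition 3.3. In this case $X_j$ is a normalized sum of independent centered variables bounded by 1, so $\mathbb EX_j^4\le3$. Every real $X$ satisfies $|X-\operatorname{clip}(X)|\le\gamma X^2/4$. Clipping therefore changes $\mathbb E[X_jY_j]$ by at most
$$\frac\gamma4\sqrt{\mathbb EX_j^4\ \mathbb EY_j^2}\le\frac{\sqrt3\,\gamma}{4}<\frac\gamma2.$$
So $\mathbb ET\ge\gamma/2$.

Consider prefixes of length at most $D+2(k-i)$. Let $f_i$ be the largest probability that $u\sim_iv$ leniently, over $u\ne v$. Let $g_i$ be the largest probability that $u\not\sim_iu$ strictly. By (3), $f_0,g_0\le1/(2W^8)$.

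For $u\ne v$ there are at most $W^8$ choices of $u_1,u_2,v_1,v_2$. For each choice, the two required events involve four disjoint subtrees and are independent. Hence $f_{i+1}\le W^8f_i^2$.

If $u\not\sim_{i+1}u$, then among any three fixed grandchildren $u'$ of $u$, at least two have $u'\not\sim_iu'$. Hence $g_{i+1}\le3g_i^2\le W^8g_i^2$.

By induction, $W^8f_i$ and $W^8g_i$ are at most $2^{-2^i}$. There are at most $W^{2D+1}$ pairs $(u,v)$, so the lemma follows from a union bound and the choice of $k$. ∎

**Lemma B.4** (The pilot sample is accurate). *Fix the language. With probability at least $1-\delta/4$ over the pilot sample:*

1. *every opening has probability at most $2/M$;*
2. *every value $\hat T$ needed to compare a child of a frequent prefix with a target prefix is within $\gamma/20$ of $T$.*

*Proof.* Write $\mu(s)$ and $\hat\mu(s)$ for the true and empirical frequencies of a source prefix. By Bernstein's inequality, the bound
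$$|\hat\mu(s)-\mu(s)|\le\beta\max\{\mu(s),\mu_0\}$$
fails with probability at most $2\exp(-\beta^2\mu_0m_1/3)$. So with probability at least $1-\delta/4$, it holds for all of the at most $W^{D+\ell+1}$ prefixes of length at most $D+\ell$. Assume that it does.

An opening shorter than $D$ has $\hat\mu<1/M$, and hence $\mu\le2/M$. An opening of length $D$ has $\mu\le(1-\gamma)^D\le1/M$. This proves the first claim.

A frequent prefix has $\mu\ge1/(2M)$. The comparisons use prefixes at most $\ell+1$ levels below a frequent prefix, and these have $\mu\ge\mu_0$ by Condition 3.1. Their frequencies are thus estimated to within a factor $1\pm\beta$. It follows that each estimate $\sum_w(\hat\mu(sw)/\hat\mu(s))^2$ of a value $\kappa$ is off by at most $5\beta$, and so $X_j$ is off by at most $5\beta W^{j/2}$. Clipping is 1-Lipschitz and $|Y_j|\le W^{j/2}$. Therefore $|\hat T-T|\le5\beta W^r=\gamma/20$. ∎

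Let $o^*(x)$ be the true translation of the opening of $x$. For a given language and pilot sample, define
$$\tilde V(\omega)=\mathop{\mathbb E}_{x\sim\mu}\Big[\sum_z\omega(x,z)\,R(o^*(x),z)\Big].$$

**Lemma B.5** (Averaging over openings). *Fix a set $\Omega$ of at most $(5/\xi)^J$ prefix queries. With probability at least $1-\delta/4$ over the language and the pilot sample, either some opening has probability above $2/M$, or $|\tilde V(\omega)-V(\omega)|\le\xi/3$ for all $\omega\in\Omega$.*

*Proof.* Let $F$ and $O$ be the preimages under $\pi$ of the frequent prefixes and of the openings. Fix a possible value $F_0$ of $F$. It determines the value $O_0$ of $O$.

Whether $F=F_0$ is decided by the numbers of pilot sentences that pass through each $o\in O_0$. Given the language, these numbers are multinomial with probabilities $\tau(o)$, which depend only on $(p_u)_{u\in F_0}$. Now condition on $F=F_0$ and on the pairs at the prefixes in $F_0$. The numbers $\tau(o)$ are then fixed, while all other pairs remain independent with their original laws. We may assume that $\tau(o)\le2/M$ for every $o\in O_0$.

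For a fixed query $\omega$,
$$\tilde V(\omega)-V(\omega)=\sum_{o\in O_0}\tau(o)Z_o,$$
where
$$Z_o=\mathop{\mathbb E}_{(x,y)}\Big[\sum_z\omega(x,z)\big(R(o,z)-\mathbf 1[z\sqsubseteq y]\big)\ \Big|\ o\sqsubseteq y\Big].$$
Each $Z_o$ depends only on the pairs at prefixes $u\sqsupseteq o$, so these variables are independent. Given $y$, the source sentence $x$ is independent of the language. Lemma B.2 therefore gives $\mathbb EZ_o=0$ and $|Z_o|\le2K$. Since $\sum_o\tau(o)^2\le2/M$, Hoeffding's inequality yields
$$\Pr\big[|\tilde V(\omega)-V(\omega)|>\xi/3\big]\le2\exp\Big(-\frac{\xi^2M}{144K^2}\Big)\le\frac\delta4\Big(\frac\xi5\Big)^J.$$
A union bound over $\Omega$ completes the proof. ∎

*Proof of Theorem 3.4.* Fix the coins of $\mathcal A$. A rounded answer takes at most $4/\xi+2\le5/\xi$ values. So the set $\Omega$ of queries that $\mathcal A$ could ever ask has size at most $(5/\xi)^J$. This set does not depend on the language.

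With probability at least $1-3\delta/4$, the conclusions of Lemmas B.3–B.5 all hold. Assume that they do. Since $\gamma/20<\gamma/12$, on all the pairs used, the empirical base relation contains the strict one and is contained in the lenient one. By Lemma B.3 and induction on length, Step 2 translates every frequent prefix and every opening correctly. Thus $o(x)=o^*(x)$ for all $x$.

Given the language, the pilot sample and the earlier answers, Step 3 then averages $m_2$ independent variables in $[-K,K]$ with mean $\tilde V(\omega)$. By Hoeffding's inequality, all $J$ averages are within $\xi/3$ of their means, except with probability $\delta/4$. Truncation can only move an average closer to $V(\omega)\in[-1,1]$. So every answer is within $\xi/3+\xi/3+\xi/4<\xi$ of $V(\omega)$.

Since $\gamma^{-\ell}=\lambda^{O(1)}$, the number of sentences used is $m_1+Jm_2=J\xi^{-2}\lambda^{O(1)}$. There are at most $MD$ frequent prefixes, and each costs $W^{O(\ell)}=\lambda^{O(1)}$ operations in Step 2. Computing $R(o,z)$ costs $O(|z|)$ operations, so Steps 1 and 3 cost $O(T_0)$ per sentence. ∎

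## C From prefix queries to translators

*Proof of Corollary 3.5.* Suppose the learner asks $\varphi$ while working on $h_t$. Let $\hat u(x)=h_1(x)\cdots h_{t-1}(x)$. We ask two prefix queries. The first puts weight $\varphi(x,w)/W$ on $\hat u(x)w$, for each word $w$. The second puts weight 1 on $\hat u(x)$. Their values are
$$\tfrac1W\,\mathbb E[\varphi(x,y_t)\mathbf 1_{E_t}]\qquad\text{and}\qquad\Pr[E_t].$$
Apply Theorem 3.4 with $2J$ queries and tolerance $\xi/(8W)$. Return $W$ times the first answer divided by the second, or 0 if the second is not positive. When $\Pr[E_t]\ge1/2$, the error is at most
$$\frac{\xi/8+\xi/16}{7/16}<\xi.\qquad∎$$

*Proof of Corollary 3.6.* We use the statistical-query form of the perceptron [Blum et al., 1998]. At stage $t$, write $\Psi(w)=\Psi(x,\hat u(x),w)$. Start from $\theta=0$, and predict $\hat w(x)=\arg\max_w\langle\theta,\Psi(w)\rangle$.

Query $\Pr[\hat w\ne y_t\mid E_t]$ to within $\epsilon/(4n)$. If the answer is at most $3\epsilon/(4n)$, output $h_t=\hat w$, whose conditional error is at most $\epsilon/n$. Otherwise the conditional error is at least $\epsilon/(2n)$, so the vector $v=\mathbb E[\Psi(y_t)-\Psi(\hat w)\mid E_t]$ satisfies
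$$\langle v,\theta_t\rangle\ge g:=\frac{\Gamma\epsilon}{2n},\qquad\langle v,\theta\rangle\le0,\qquad\|v\|\le2.$$
Use $d$ queries to estimate $v$ to within $\zeta=g^2/61$ in norm. Add the estimate to $\theta$, and repeat.

Each update has norm at most 3. So each of the first $1/\zeta$ updates increases $\|\theta\|^2$ by at most $2\zeta\|\theta\|+9\le15$. Each also increases $\langle\theta,\theta_t\rangle$ by at least $g/2$. After $i\le1/\zeta$ updates we therefore have $ig/2\le\sqrt{15i}$, that is, $i\le60/g^2$. Since $1/\zeta\ge60/g^2+1$, the stage ends within $60/g^2$ updates.

The conditional errors sum to at most $\epsilon$, so $\Pr[E_t]\ge1/2$ throughout. Both $J$ and $1/\xi$ are polynomial in $n,d,1/\Gamma,1/\epsilon$, and Corollary 3.5 applies. ∎

The opening may also contain local reordering.

**Proposition C.1.** *Let $N$ be a known constant that divides $n$. Theorem 3.4 and its corollaries remain true, with $C$ depending also on $N$, if the encoder is in order only when consecutive blocks of $N$ words are regarded as single words.*

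*Proof.* Appendix B uses $q_u$ only as an observation correlated with $p_u$. We apply it with blocks as words. At a block boundary $u$, let $P$ be the distribution of the next block, let $\bar P=\mathbb EP$, and let the observation be $Q=(q_{us})_{|s|<N}$. A prefix query on words equals $W^{N-1}$ times a prefix query on blocks. It remains to check the conditions.

Clearly $P\ge\gamma^N$. Next, let $c$ be a unit vector on blocks with sum zero, and let $c_s(w)$ be its mean under $\bar P$ given that the block starts with $sw$. The $q_{us}$ are independent, and $\mathbb E[\langle c,P\rangle\mid q_{us}]$ equals a constant plus $\bar P(s)\langle c_s,\Delta_{us}\rangle$. Hence
$$\operatorname{Var}\mathbb E[\langle c,P\rangle\mid Q]\ \ge\ \gamma\sum_s\bar P(s)^2\|\Pi c_s\|^2\ \ge\ \gamma^N\sum_s\bar P(s)\operatorname{Var}_{\bar p_{us}}(c_s).$$
The last sum equals $\operatorname{Var}_{\bar P}(c)\ge\gamma^N$.

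Finally, for $|s|=N-1$, the variable $\mathbb E[\|P\|^2\mid q_{us}]$ equals a constant plus $\mathbb E[P(s)^2]\,\psi_{us}$. Its variance is at least $\gamma^{4N-3}$, and conditioning on all of $Q$ can only increase this. So the three conditions hold with parameter $\gamma^{4N}$. ∎

## D Proof of Proposition 4.1

**Sub-tree languages.** We have $p_u\ge\eta/W$. The vector $q_u$ determines $B_u$, so $\mathbb E[p_u\mid q_u]=q_u$, which is not constant because $b<W$. Its covariance matrix is invariant under permutations of the words and annihilates the all-ones vector. It is therefore a positive multiple of $\Pi$, which gives Condition 3.2. Finally, $\kappa_u$ equals $(1-\eta)^2/a$ plus a constant. The variance in Condition 3.3 is thus $(1-\eta)^4\operatorname{Var}\mathbb E[1/a\mid b]>0$.

**Perturbed language models.** We have $p_u\ge(1-\sigma)\gamma_0$. The vector $q_u$ determines $j'$, so every function $G$ of $j$ satisfies $\operatorname{Var}\mathbb E[G\mid q_u]=\alpha^2\operatorname{Var}G$.

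For Condition 3.2, take $G=\langle c,p_u\rangle$. On the event $j\ne\bot$, it equals $\sigma c_j$ plus a constant. Hence $\operatorname{Var}G\ge\sigma^2/(W+1)$.

For Condition 3.3, take $G=\kappa_u$, and let $w$ maximize $\nu_u$. Then $\nu_u(w)\ge\|\nu_u\|^2$, so
$$G(w)-G(\bot)=2\sigma\big(\nu_u(w)-\|\nu_u\|^2\big)+\sigma^2\|\mathbf e_w-\nu_u\|^2\ge\sigma^2\gamma_0^2.$$
Hence $\operatorname{Var}G\ge\sigma^4\gamma_0^4/(2W+2)$. ∎

## E Cryptographic limits

Both proofs use the fact that a polynomial-time experiment inspects only polynomially many prefixes. The language can therefore be sampled as it is needed.

### E.1 Proof of Theorem 4.2

The idea is to encrypt most sentences, and to hide the key in the way the two branches are matched at a few rare prefixes. Identify $\mathcal W$ with the field $\mathbb F_W$. We use the following fact.

(∗) For any 2-sets $A',A\subseteq\mathbb F_W$, exactly two affine bijections send $A'$ to $A$, and their slopes are negatives of each other. Since $-1$ is not a square, exactly one of the two slopes is a square. Hence, if $\sigma$ is uniform among the affine bijections whose slope has a prescribed quadratic character, then $\sigma^{-1}(A)$ is a uniform 2-set.

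**The ground truth.** Let $D_2=\lceil3\log_Wn\rceil$, $D_1=\lceil\log(nW^{D_2})\rceil$, and $D=D_1+D_2=O(\log n)$. For $j\in[n]$, give a string of length $D$ the *mark* $j$ if it ends with the $j$-th string of $\mathcal W^{D_2}$. Longer strings inherit the mark of their first $D$ words. Averaged over the language, $y$ is uniform, so it is marked with probability at most $n^{-2}$.

Let $G$ be a pseudorandom function whose values are affine bijections [Goldreich et al., 1986, Håstad et al., 1999], and draw keys $\theta,\theta'\in\{0,1\}^n$. The ground truth is $y_t=\sigma_{x_{<t}}(x_t)$, where:

- $\sigma_s$ is the identity if $|s|<D$, or if $|s|=D$ and $s$ is unmarked;
- if $|s|=D$ and $s$ has mark $j$, then $\sigma_s$ is an independent uniform affine bijection whose slope has character $(-1)^{\theta_j}$;
- if $|s|>D$, then $\sigma_s=G_{\theta'}(s)$ for marked $s$, and $\sigma_s=G_\theta(s)$ for unmarked $s$.

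This translator is in order and has a description of polynomial size.

**With supervision.** The learner copies the first $D+1$ words. At stage $D+1$, it also queries the probability of each value of $(x_{\le D+1},y_{D+1})$, with tolerance $\xi=4^{-D-2}$. It records the values whose answers exceed $\xi$. Every recorded value has positive probability, and every value of probability above $2\xi$ is recorded.

The sets $A_u$ define a binary subtree, whose nodes at depth $D+1$ have probability at least $4^{-D-1}>2\xi$. So at each of its nodes $s$ of depth $D$, the learner records two values of $\sigma_s$, and these determine the slope.

From each of the $2^{D_1}$ nodes of this subtree at depth $D_1$, a random descent of $D_2$ steps spells an independent uniform string. Thus every mark occurs in the subtree, except with probability $ne^{-n}$. The learner then knows $\theta$, and uses $G_\theta$ for all later words. It errs only on marked sentences. By Markov's inequality, these have mass at most $1/n$ with probability at least $1-1/n$.

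**Without supervision.** Run the algorithm, draw a fresh sentence, and let $S$ be the event that this sentence is unmarked and correctly translated. It suffices to show that $\Pr[S]=o(1)$.

For a source prefix $s$ with translation $u$, put $A'_s=\sigma_s^{-1}(A_u)$. The source next-word distribution at $s$ is $(1-\eta)\,\mathcal U(A'_s)+\eta\,\mathcal U(\mathcal W)$.

First replace $G_{\theta'}$ by a random function. This changes $\Pr[S]$ negligibly. By (∗) and induction on length, the sets $A'_s$ at marked prefixes are now independent uniform 2-sets, independent of $\theta$ and of all the pairs $(p_u,q_u)$. They can be sampled directly. Deciding $S$ does not require the translation of any marked sentence, so the whole experiment can be run with only oracle access to $G_\theta$. We may therefore replace $G_\theta$ by a random function too.

Now consider an unmarked $s$ with $|s|>D$. Fix an order on $\mathcal W$, and record whether $\sigma_s$ preserves or reverses the order of the two elements of $A'_s$. By (∗) and induction on length, these records are independent fair coins. They are independent of all the sets $A'_s$ and all the pairs $(p_u,q_u)$, and hence of the algorithm's output and of the fresh sentence $x$.

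Whenever $t>D+1$ and $x_t\in A'_{x_{<t}}$, a new coin decides which of two words $y_t$ is. This happens at each position with conditional probability at least $1/2$. Thus $\Pr[S]\le(3/4)^{n-D-1}$ in the final experiment. ∎

### E.2 Proof of Theorem 4.3

Take the language of Appendix B.1, with $\mathcal W=\mathbb F_2$. It has $q_u=p_u\ge1/4$, and neither $p_u$ nor $\kappa_u$ is constant, so Conditions 3.1–3.3 hold.

Let $n=2k+1$, and write $x=(u,a,x_n)$ with $u,a\in\mathbb F_2^k$. For $\theta\in\mathbb F_2^k$, the ground truth is
$$y=(u,\ a,\ x_n+\langle\theta,a\rangle).$$
Gaussian elimination finds a $\theta$ consistent with any parallel sample. By Occam's bound, $O(n/\epsilon)$ pairs suffice for error $\epsilon$.

Suppose an efficient unsupervised algorithm attains expected error $1/10$ from $m$ sentences. We are given $m+1$ pairs $(a_i,l_i)$ with $a_i$ uniform. We must decide whether the $l_i$ are uniform, or equal $\langle\theta,a_i\rangle$ with noise of rate $1/4$.

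Sample the first $k$ levels of the language honestly, and draw $u_1,\dots,u_{m+1}$ from them. These are distinct except with negligible probability. In the real experiment, given distinct $u_i$, the remaining words of all the sentences are independent and uniform. Given those words, each later prefix on a sentence's path is independently neutral with probability $1/3$. If it is not neutral, its favored word is the true next word flipped with probability $1/4$. Later prefixes off these paths keep their original law.

We imitate this experiment. Set $x^i=(u_i,a_i,x^i_n)$ with $x^i_n$ uniform. All the true words except the last are known, so the prior at the corresponding prefixes can be sampled exactly. Make the prefix $(u_i,a_i)$ neutral with probability $1/3$, and otherwise let it favor $x^i_n+l_i$. Run the algorithm on the first $m$ sentences to obtain $h$. Accept if the last word of $h(x^{m+1})$ equals $x_n^{m+1}+l_{m+1}$.

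For noisy parities, the simulation is faithful up to a negligible error. We accept with probability at least $3/4-1/10-o(1)=0.65-o(1)$.

For uniform $l_i$, we have simulated an encoder that replaces the last word by a random bit. The prefix $(u_{m+1},a_{m+1})$ is then a fresh sample from the language, and every prefix of that length has probability at most $(3/4)^{2k}$. So the algorithm queries the prior there with negligible probability. If it does not, flipping $l_{m+1}$ leaves $h$ unchanged. We therefore accept with probability $1/2+o(1)$.

The gap between the two cases contradicts the hardness of LPN. ∎
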